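\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\vpost}{\sigma^2_{\mathrm{post}}}
\newcommand{\vtar}{\sigma^2_{\mathrm{tar}}}
\newcommand{\takeaway}[1]{\par\smallskip\noindent\fbox{\parbox{0.96\linewidth}{#1}}\par\smallskip}

\begin{document}

\title{Informative Path Planning with One Fixed Kernel:\\A Short Proof of Tight Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that maps a field with a Gaussian Process (GP) must choose enough sensing locations to bring the predictive variance below a target. Jakkala et al.\ recently proved that the \textsc{GreedyCover} algorithm has asymptotically the best approximation ratios possible for the coverage formulation of this task, unless $P=NP$. Their proof builds a new kernel for each Set Cover instance from padded feature vectors and bump functions.

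We give a shorter proof that uses one kernel for all instances: the covariance of two locations is the number of binary ones their coordinates share. Writing each set as a binary number then reduces the embedding to a single inequality. The same argument shows that the hardness persists when the kernel is fixed in advance, the domain is a line, and solutions are judged by their exact posterior variance.
\end{abstract}

\section{Introduction}

\subsection*{Motivation: Monitoring with Bounded Uncertainty}
Measurements of salinity, soil moisture, or water depth are costly, and nearby measurements are often redundant. Informative Path Planning (IPP) uses a model of these correlations, usually a Gaussian Process (GP)~\cite{RW}, to decide where a robot should sample. A natural requirement is that the predictive variance meet a prescribed target at every point of interest.

\subsection*{Sensor Placement as Coverage}
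\textsc{GreedyCover}~\cite{Cover} records which evaluation points each candidate sensor can bring to the target by itself, and then selects sensors greedily. For $N$ evaluation points, it attains the ratio $1+\ln N$ when all points must be covered and $1-1/e$ under a sensor budget. The central result of Jakkala et al.~\cite{Source} is that both ratios are asymptotically optimal in polynomial time unless $P=NP$. It rests on their Lemma~1, which states that every binary matrix is the coverage matrix of some non-stationary GP on $\mathbb{R}^d$, for each $d\ge2$.

\subsection*{Research Gap: The Cost of Designing a Kernel}
The proof in~\cite{Source} fixes the locations first and fits a kernel to them. It assigns a feature vector to each location, pads the vectors to equalize prior variances, extends them to $\mathbb{R}^d$ with disjointly supported bump functions, and calibrates a common threshold. We fix the kernel first and let the locations carry the instance.

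\subsection*{Key Contributions}
\begin{itemize}
\item \textbf{A Direct Embedding:} Lemma~\ref{lem:embed} proves the embedding result of~\cite{Source} in a few lines, with no padding and no extension step.
\item \textbf{A Stronger Conclusion:} Theorem~\ref{thm:hard} gives both hardness thresholds for a single kernel, in every dimension $d\ge1$, and for the exact posterior variance as well as its coverage surrogate.
\item \textbf{Smooth and Stationary Variants:} Proposition~\ref{prop:variants}, which the main proof does not use, shows that the hardness depends on neither discontinuity nor non-stationarity.
\end{itemize}

\section{Related Work}

\subsection{Theoretical Guarantees}
The greedy ratios for Set Cover~\cite{Johnson,Lovasz,Wolsey} and Maximum Coverage~\cite{NWF} are classical, and were applied to GP coverage matrices in~\cite{Cover}. The matching lower bounds are due to Feige~\cite{Feige} and to Dinur and Steurer~\cite{DS}, who built on work of Moshkovitz~\cite{Mosh}. Krause et al.~\cite{Krause} studied the maximum GP posterior variance within robust submodular selection, and proved hardness for general families of submodular objectives.

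\subsection{Encodings of Set Systems}
\begin{itemize}
\item \textbf{Incidence Matrices as Covariances:} The closest work is~\cite{Source}. We take from it the statement to be proved and the plan of making the cross-covariances equal the incidence matrix.
\item \textbf{Sets as Measurements:} Ye, Roy, and Sundaram~\cite{Ye} use incidence vectors as measurement rows in a reduction from Exact Cover to Kalman filter sensor selection. Our sensors likewise observe sums of independent variables.
\item \textbf{Sets as Numbers:} Coding a finite set by binary digits goes back to Ackermann~\cite{Ack}, and underlies Rado's universal graph~\cite{Rado}. The size of an intersection is a standard kernel on sets~\cite{STC}.
\end{itemize}

\textbf{Research Gap:} These ingredients are known. Our contribution is the observation that together they give one GP containing every Set Cover instance.

\section{Preliminaries: Gaussian Processes}

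\textbf{Prior:} Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb{R}^d$, where $k$ is a positive semi-definite kernel. The kernel is \emph{stationary} if $k(z,z')$ depends only on $z-z'$.

\textbf{Posterior Variance:} Let $y$ be the vector of observations of $f$ at waypoints $\mathcal{P}=(p_1,\dots,p_n)$, with independent Gaussian noise of variance $\sigma_n^2>0$. Write $K_{nn}=(k(p_s,p_t))_{s,t}$ and $K_{xn}=(k(x,p_t))_t$. Then
\begin{equation}\label{eq:post}
\vpost(x\mid\mathcal{P})=k(x,x)-K_{xn}(K_{nn}+\sigma_n^2I)^{-1}K_{xn}^{\top}.
\end{equation}
This is the minimum over $w\in\mathbb{R}^n$ of the quadratic $\mathbb{E}[(f(x)-w^\top y)^2]$. Further observations only enlarge the range of that minimization, so they cannot raise the variance.

\section{Problem: Sensor Selection Under a Variance Target}

\subsection{System Setup}
An instance has candidate locations $c_1,\dots,c_M$, evaluation locations $x_1,\dots,x_N$, a kernel, a noise variance $\sigma_n^2$, and a target $0<\vtar<\min_i k(x_i,x_i)$. Coordinates, variances, and the kernel values at these locations are given as rationals in binary.

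Following~\cite{Cover}, we say that $c_j$ \emph{covers} $x_i$ if
\begin{equation}\label{eq:test}
|k(c_j,x_i)|\ge\sqrt{\bigl(k(x_i,x_i)-\vtar\bigr)\bigl(k(c_j,c_j)+\sigma_n^2\bigr)}.
\end{equation}
By~\eqref{eq:post} with $n=1$, this says exactly that $\vpost(x_i\mid c_j)\le\vtar$.

For a selection $J\subseteq\{1,\dots,M\}$, let $F(J)$ count the evaluation points covered by some $c_j$ with $j\in J$. Let $G(J)$ count those whose posterior variance, given observations at all of these $c_j$, is at most $\vtar$. Since further observations cannot raise the variance, $F(J)\le G(J)$.

\subsection{Problem Statement}
As in~\cite{Source}, there are two regimes.
\begin{itemize}
\item \textbf{Bounded Uncertainty:} Minimize $|J|$ subject to $F(J)=N$, assuming that such a selection exists.
\item \textbf{Fixed Budget:} Given $T\ge1$, maximize $F(J)$ subject to $|J|\le T$.
\end{itemize}
Replacing $F$ by $G$ gives the \emph{exact version} of each problem.

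\section{Optimization Method: GreedyCover and Its Limits}

This section shows that the guarantees of \textsc{GreedyCover} meet the hardness thresholds. All proofs are in the Appendix.

\subsection{Approximation Guarantees}
\textsc{GreedyCover} repeatedly adds a candidate that covers the most uncovered points, and stops when no candidate covers a new one. Let $J_t$ be its selection after $t$ steps, or its final selection $J_{\mathrm{greedy}}$ if it has already stopped.

\begin{theorem}[Greedy Guarantees~\cite{Johnson,Lovasz,NWF,Cover}]\label{thm:greedy}
For every $T\ge1$,
\[
F(J_T)\ge(1-1/e)\max_{|J|\le T}F(J).
\]
If $J_{\mathrm{opt}}$ is a smallest selection with $F(J_{\mathrm{opt}})=N$, and $\Delta=\max_jF(\{j\})\le N$, then
\[
|J_{\mathrm{greedy}}|\le(1+\ln\Delta)\,|J_{\mathrm{opt}}|.
\]
\end{theorem}

\subsection{The Digit Kernel}
For $z\in\mathbb{R}^d$ with first coordinate $z_1$, let $D(z)$ be the set of integers $i\ge1$ such that $2^i$ occurs in the binary expansion of $\lfloor|z_1|\rfloor$. Define
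\begin{equation}\label{eq:kernel}
k_\star(z,z')=|D(z)\cap D(z')|.
\end{equation}
We identify real numbers with points on the first coordinate axis.

\begin{lemma}[Embedding Set Cover in One Kernel]\label{lem:embed}
For every $d\ge1$, the kernel $k_\star$ is positive semi-definite and non-stationary. Given sets $S_1,\dots,S_M\subseteq\{1,\dots,N\}$ with incidence matrix $B\in\{0,1\}^{M\times N}$, put
\[
x_i=2^i,\quad c_j=\frac1j+\sum_{i\in S_j}2^i,\quad
\sigma_n^2=1,\quad \vtar=\frac{N}{N+1}.
\]
These $M+N$ locations are distinct, and~\eqref{eq:test} holds for $k_\star$ if and only if $B_{ji}=1$.
\end{lemma}

Lemma~\ref{lem:embed} contains Lemma~1 of~\cite{Source}. In this model, each element is an independent standard Gaussian variable, and each sensor observes the sum over its set. The target lies so close to the prior variance that any sensor involving an element covers it. The term $1/j$ only keeps the locations distinct.

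\subsection{Hardness of Approximation}
We use the same two complexity results as~\cite{Source}. Given subsets of an $N$-element universe, Set Cover asks for the fewest that cover it, and Maximum Coverage asks for at most $T$ with the largest union. If $P\ne NP$, then for each fixed $\epsilon\in(0,1)$:
\begin{itemize}
\item[(A)] No polynomial-time algorithm approximates Set Cover within $(1-\epsilon)\ln N$ for all large $N$~\cite[Cor.~1.5]{DS}. (The corollary is stated with the instance size in place of $N$. That size is at least $N$, so this form follows.)
\item[(B)] No polynomial-time algorithm approximates Maximum Coverage within $1-1/e+\epsilon$~\cite{Feige}.
\end{itemize}
Both are statements about set systems alone. The task, here as in~\cite{Source}, is to transfer them to GPs.

\begin{theorem}[Matching Hardness]\label{thm:hard}
Assume $P\ne NP$, and fix $d\ge1$ and $\epsilon\in(0,1)$. No polynomial-time algorithm achieves either of the following:
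\begin{enumerate}
\item ratio $(1-\epsilon)\ln N$, for all large $N$, in the bounded-uncertainty regime;
\item ratio $1-1/e+\epsilon$ in the fixed-budget regime.
\end{enumerate}
This holds even with $k=k_\star$ and $\sigma_n^2=1$, and it also holds for the exact versions of both problems.
\end{theorem}

\takeaway{Theorems~\ref{thm:greedy} and~\ref{thm:hard} give the main result of~\cite{Source}: unless $P=NP$, \textsc{GreedyCover} is asymptotically optimal among polynomial-time algorithms in both regimes.}

\subsection{Smooth and Stationary Kernels}
The embedding lemma of~\cite{Source} asks for no regularity, although the kernel in its proof is smooth. Our kernel has jumps, and our coordinates are exponentially large, though of polynomial bit length. Either feature can be removed.

\begin{proposition}[Kernel Variants]\label{prop:variants}
\leavevmode
\begin{enumerate}
\item[(a)] Lemma~\ref{lem:embed} and Theorem~\ref{thm:hard} remain true with $k_\star$ replaced by one fixed $C^\infty$ kernel.
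\item[(b)] The hardness bounds of Theorem~\ref{thm:hard} also hold for continuous stationary kernels that depend on the instance, with all locations at integers in $[-MN,2MN]$.
\end{enumerate}
\end{proposition}

\section{Key Findings and Conclusion}

\subsection{The Source of the Hardness}
A single GP on a line already contains every Set Cover instance. Knowing the kernel in advance therefore does not, by itself, permit better approximation ratios. Restricting to stationary kernels does not permit them either.

\subsection{Scope and Open Directions}
As in~\cite{Source}, the greedy guarantees are relative to the coverage objective $F$, and they concern the number of sensors rather than travel distance. For the exact objective $G$ we claim only the lower bounds. Our kernels are artificial, and we make no hardness claim for particular families such as the squared exponential or Mat\'ern kernels. The estimation error bounds and benchmarks in~\cite{Source} are separate from its optimality result and are not revisited here.

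\begin{thebibliography}{99}
\bibitem{RW} C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{Cover} K.~Jakkala, S.~Agarwal, J.~O'Kane, and S.~Akella, ``Informative path planning with guaranteed estimation uncertainty,'' arXiv:2602.05198, 2026.
\bibitem{Source} K.~Jakkala, J.~Wakulicz, D.~G. Dansereau, S.~Akella, L.~Liu, and J.~M. O'Kane, ``Informative path planning with Gaussian processes: Error bounds, algorithms, and benchmarks,'' arXiv:2611.16877, 2026.
\bibitem{Johnson} D.~S. Johnson, ``Approximation algorithms for combinatorial problems,'' \emph{J. Comput. Syst. Sci.}, vol.~9, pp.~256--278, 1974.
\bibitem{Lovasz} L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, pp.~383--390, 1975.
\bibitem{Wolsey} L.~A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol.~2, pp.~385--393, 1982.
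\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, pp.~265--294, 1978.
\bibitem{Feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, pp.~634--652, 1998.
\bibitem{DS} I.~Dinur and D.~Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. STOC}, 2014. Numbering follows arXiv:1305.1979.
\bibitem{Mosh} D.~Moshkovitz, ``The projection games conjecture and the NP-hardness of $\ln n$-approximating Set-Cover,'' \emph{Theory Comput.}, vol.~11, pp.~221--235, 2015.
\bibitem{Krause} A.~Krause, H.~B. McMahan, C.~Guestrin, and A.~Gupta, ``Robust submodular observation selection,'' \emph{J. Mach. Learn. Res.}, vol.~9, pp.~2761--2801, 2008.
\bibitem{Ye} L.~Ye, S.~Roy, and S.~Sundaram, ``On the complexity and approximability of optimal sensor selection for Kalman filtering,'' arXiv:1711.01920, 2017.
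\bibitem{Ack} W.~Ackermann, ``Die Widerspruchsfreiheit der allgemeinen Mengenlehre,'' \emph{Math. Ann.}, vol.~114, pp.~305--315, 1937.
\bibitem{Rado} R.~Rado, ``Universal graphs and universal functions,'' \emph{Acta Arith.}, vol.~9, pp.~331--340, 1964.
\bibitem{STC} J.~Shawe-Taylor and N.~Cristianini, \emph{Kernel Methods for Pattern Analysis}. Cambridge University Press, 2004.
\end{thebibliography}

\appendix

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
For independent standard Gaussians $\xi_1,\xi_2,\dots$, the field $f(z)=\sum_{i\in D(z)}\xi_i$ has covariance $k_\star$, so $k_\star$ is positive semi-definite. It is non-stationary because $k_\star(0,0)\ne k_\star(2,2)$. The locations are distinct because $x_i\equiv0$ and $c_j\equiv1/j$ modulo $2$.

Since $D(x_i)=\{i\}$ and $D(c_j)=S_j$, condition~\eqref{eq:test} reads
\[
B_{ji}\ge\sqrt{\frac{|S_j|+1}{N+1}}.
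\]
The right side lies in $(0,1]$, so this holds exactly when $B_{ji}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The instance in Lemma~\ref{lem:embed} is computable in polynomial time, since its numbers have $O(N+\log M)$ bits. By the lemma, $F(J)=|\bigcup_{j\in J}S_j|$ for every $J$.

If $i\notin\bigcup_{j\in J}S_j$, then $K_{x_in}=0$ in~\eqref{eq:post}, so the variance at $x_i$ stays at its prior value, above the target. Hence $G(J)\le F(J)$, and so $G=F$.

With either objective, the two regimes are therefore the given Set Cover and Maximum Coverage instances, with the same $N$, the same solutions, and the same values. Apply (A) and (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We include the textbook argument for completeness. Fix a selection $O$ with $|O|\le T$, and let $r_t=F(O)-F(J_t)$. The members of $O$ cover at least $r_t$ points missed by $J_t$, so the next greedy step gains at least $r_t/T$. Thus
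\[
r_t\le(1-1/T)^tF(O)\le e^{-t/T}F(O).
\]
Taking $t=T$ gives the first bound.

For the second, take $O=J_{\mathrm{opt}}$ and $T=|O|$, so that $N\le T\Delta$. Let $g=|J_{\mathrm{greedy}}|$. The bound is immediate if $g\le T$. Otherwise, each of the last $T$ steps covers a new point, so
\[
T\le r_{g-T}\le e^{1-g/T}\,T\Delta .
\]
Taking logarithms gives $g\le(1+\ln\Delta)T$.
\end{proof}

\subsection{Proof of the Kernel Variants}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
\emph{Smooth kernel.} Let $b_i(t)$ be the indicator of $i\in D(t)$, and let $\rho$ be a smooth probability density supported in $(0,1)$. Put
\[
\phi_i(t)=\int\rho(s)\,b_i(t+s)\,ds,\quad
k(z,z')=\sum_{i\ge1}\phi_i(z_1)\phi_i(z'_1).
\]
Each $\phi_i$ is smooth, and only finitely many are nonzero on any bounded set. Hence $k$ is $C^\infty$ and positive semi-definite.

For integers $m\ge0$, each $b_i$ is constant on $[2m,2m+2)$, so $\phi_i=b_i$ on $[2m,2m+1]$. The origin and all locations in Lemma~\ref{lem:embed} lie in intervals of the latter form. Thus $k=k_\star$ at every pair of points used in the proofs above.

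\emph{Stationary kernel.} Let $L=MN$, $x_i=L+i$, and $c_j=-(j-1)N$. The differences $t_{ji}=x_i-c_j$ are distinct integers in $(L,2L]$. Define
\[
E=\{0\}\cup\{t_{ji}:B_{ji}=1\},\qquad A=E+[0,1),
\]
and let $k(z,z')$ be the length of $(A+z_1)\cap(A+z'_1)$. This kernel is continuous and stationary. It is positive semi-definite because it is an $L^2$ inner product of indicator functions.

At integer points, $k(z,z')$ counts the pairs $(a,b)\in E^2$ with $a-b=z_1-z'_1$. Nonzero elements of $E$ differ by less than $L$, so the only possible pair with difference $t_{ji}$ is $(t_{ji},0)$. Hence $k(c_j,x_i)=B_{ji}$ and $k(z,z)=|E|$.

With $\sigma_n^2=1$ and $\vtar=|E|-1/(|E|+1)$, condition~\eqref{eq:test} reads $B_{ji}\ge1$. This instance is computable in polynomial time, and the rest of the proof of Theorem~\ref{thm:hard} applies unchanged.
\end{proof}

\end{document}
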